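# Measuring the Distance to an Unknown ODE: Sharp Rates for Variational Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that discover ordinary differential equations (ODEs) score each candidate equation by an objective computed from noisy samples of a trajectory. The main theorem on D-CODE (Qian et al., 2022) says that its variational objective tends to the squared distance between a fixed candidate and the true ODE. The limit is iterated, and no rate is given. We construct a corrected objective that converges uniformly over Lipschitz candidates. For $n$ samples of a system with Hölder smoothness $\beta>0$, its error is of order
$$n^{-(\beta+1)/(2\beta+3)}+n^{-4\beta/(4\beta+5)},$$
and no objective does better. For $\beta\ge1$ and equally smooth candidates, we also determine the optimal error, up to constants, for every number of candidates and every distance from the truth. Finally, we prove that near the truth every least-squares objective is worse by a polynomial factor. This includes D-CODE with any smoother and any testing functions.

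## 1 Introduction

An ODE $\dot x_j=f^*(\boldsymbol x)$ is a statement about a derivative, whereas experiments record noisy states. Variational methods avoid the missing derivative by integrating the equation against testing functions. D-CODE (Qian et al., 2022) uses the resulting residuals as an objective for symbolic regression. Its justification is that the objective converges to the squared $L^2$ distance between the candidate $f$ and the truth $f^*$ along the trajectory.

However, this convergence says little about a finite dataset. The smoothing error is sent to zero before the number of testing functions grows. The candidate is fixed, although a search compares many candidates on the same data. Moreover, the interesting candidates are close to the truth, so the error of the objective must be compared with a distance that is itself small.

In this work, we determine how accurately any objective can approximate this distance, and we construct one that attains that accuracy. We change D-CODE in two main ways. We allow testing functions that do not vanish at the ends of the time window, and we replace each squared residual by a product of residuals formed from the odd and the even samples. The results are theoretical, and all proofs are in Appendix A.

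## 2 Background and problem setting

We consider one trajectory $\boldsymbol x:[0,1]\to\mathbb R^J$ of the system $\dot x_l=f_l^*(\boldsymbol x)$, $l\le J$. The measurements are
$$\boldsymbol y(t_i)=\boldsymbol x(t_i)+\epsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,$$
with independent $\epsilon_i\sim N(0,\sigma^2I_J)$ and $\sigma>0$. Fix a coordinate $j$ and put $f^*=f_j^*$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. The distance of a candidate $f:\mathbb R^J\to\mathbb R$ from the truth is
$$d(f):=d_{\boldsymbol x}(f,f^*)=\|(f-f^*)\circ\boldsymbol x\|.$$

**Variational objective.** Let $C(f,\boldsymbol x,g)=\langle f\circ\boldsymbol x,g\rangle+\langle x_j,\dot g\rangle$. The result we improve is the following.

**Theorem 0** (Qian et al., 2022, Theorem 1). *Let $f^*$ be continuous and $f$ Lipschitz. Let $(g_s)$ be an orthonormal basis of $L^2[0,1]$ made of $\mathcal C^1$ functions vanishing at $0$ and $1$. If $\mathcal C^1$ functions $\widehat{\boldsymbol x}_m$ converge to $\boldsymbol x$ in $L^2$, then*
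$$\lim_{S\to\infty}\lim_{m\to\infty}\sum_{s\le S}C(f,\widehat{\boldsymbol x}_m,g_s)^2=d(f)^2 .$$

**Function classes.** For $\gamma>0$ and $m=\lceil\gamma\rceil-1$, let $\|h\|_{(\gamma)}$ be the maximum of the sup norms of the partial derivatives of $h$ of orders $0,\dots,m$ and the $(\gamma-m)$-Hölder constants of those of order $m$. Fix $\beta>0$ and $B\ge2$, and define
$$\mathcal F_\beta=\{f:\|f\|_{(\beta)}\le B\},\qquad \mathcal F_{\rm Lip}=\{f:|f(0)|\le B,\ \mathrm{Lip}(f)\le B\}.$$
A system with its trajectory is *admissible* if all $f_l^*\in\mathcal F_\beta$ and $|\boldsymbol x(0)|\le B$.

Constants in $\lesssim$ and $\asymp$ depend only on $\beta,B,J,\sigma$. We take $n$ even and larger than such a constant. Repeated use of the chain rule gives $\|\boldsymbol x\|_{(\beta+1)}\lesssim1$ for admissible systems. It also gives $\|f\circ\boldsymbol x\|_{(\beta)}\lesssim1$ on $\mathcal F_\beta$ and $\|f\circ\boldsymbol x\|_{(1)}\lesssim1$ on $\mathcal F_{\rm Lip}$.

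**Definition 1.** An *objective* $\widehat D$ assigns to each candidate $f$ a real statistic $\widehat D(f)$. Its risk on a candidate set $\mathcal G$, within distance $\rho\in(0,\infty]$, is
$$R(\widehat D;\mathcal G,\rho)=\sup_{\text{admissible systems}}\ \mathbb E\sup_{f\in\mathcal G:\ d(f)\le\rho}\big|\widehat D(f)-d(f)^2\big|,$$
where $\sup\emptyset=0$. The minimax risk is $R^*(\mathcal G,\rho)=\inf_{\widehat D}R(\widehat D;\mathcal G,\rho)$.

Two rates will recur:
$$\delta_n=n^{-(\beta+1)/(2\beta+3)},\qquad q_n=n^{-4\beta/(4\beta+5)}.$$
The first is the usual rate for estimating a function of smoothness $\beta+1$, such as the trajectory. The rate for its derivative is the slower $n^{-\beta/(2\beta+3)}$ (Stone, 1982).

## 3 Related work

Table 1: Comparison of guarantees.

| Work | Object studied | Guarantee |
|---|---|---|
| Qian et al. (2022) | $d(f)^2$, fixed $f$ | Iterated limit |
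| Messenger & Bortz (2022) | Weak-form sparse regression | Consistency |
| Liu et al. (2020) | Tests of a parametric ODE | Limit laws and local power |
| Schötz (2026); Schötz & Siebel (2024) | The vector field | Minimax rates |
| Bickel & Ritov (1988); Huang & Fan (1999) | One quadratic functional | Rates of estimation |
| This work | $d(f)^2$, all candidates at once | Minimax rates in $n$, $\rho$ and $\lvert\mathcal G\rvert$ |

### 3.1 Inference for ODEs

Brunel et al. (2014) estimate the parameters of a known equation from variational conditions. Messenger & Bortz (2022) study consistency of weak-form sparse regression, and Russo & Laiu (2022) study convergence of its surrogate models. Tran & Bortz (2025) and Chen et al. (2026) propose ways to choose testing functions. Schötz (2026) and Schötz & Siebel (2024) give rates for estimating the vector field. We borrow from the latter the device of building a scalar ODE from a perturbation of the identity map.

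The closest work in purpose is that of Liu et al. (2020), who test a parametric ODE using U-statistics of residuals. Our question is the estimation of the distance itself, simultaneously over a class of candidates.

### 3.2 Quadratic functionals

For $f=0$, the target $d(f)^2$ is an integrated squared derivative. The exponent in $q_n$ is classical for such functionals, as is the removal of diagonal terms from their estimators (Hall & Marron, 1987; Bickel & Ritov, 1988; Donoho & Nussbaum, 1990). Birgé & Massart (1995) and Laurent (1997) treat general smooth integral functionals, and Huang & Fan (1999) treat weighted functionals in regression. Cheng (1997) addresses the loss of accuracy at a boundary.

Our lower bounds use the random-sign argument of Ingster (1993) and the methods of Le Cam and Assouad (see Tsybakov, 2009). Rates that depend on the size of the target also arise in sequence models (Collier et al., 2017) and in tolerant testing (Kania et al., 2025).

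We claim no novelty for these tools or for the term $q_n$. To our knowledge, the sharp rates in Theorems 1 and 2, including the boundary term and the dependence on the number of candidates, are new, as is Theorem 3.

## 4 Method

### 4.1 The corrected objective

**Preprocessing.** Take any smoother $\widehat{\boldsymbol x}$ such that, for all admissible systems,
$$\mathbb E\Delta^2\lesssim\delta_n^2,\qquad \Delta^2:=\|\widehat{\boldsymbol x}-\boldsymbol x\|^2+|\widehat{\boldsymbol x}(0)-\boldsymbol x(0)|^2+|\widehat{\boldsymbol x}(1)-\boldsymbol x(1)|^2. \tag{1}$$
Nothing is assumed about its derivative, and it may use all the data. Local polynomial regression of degree $\lceil\beta\rceil$ with bandwidth $n^{-1/(2\beta+3)}$ qualifies. Over a Hölder ball of order $\beta+1$, its mean squared error is $O(\delta_n^2)$ uniformly in $t\in[0,1]$ (Tsybakov, 2009, Section 1.6).

We also keep two unsmoothed step functions. On $(t_{2i-2},t_{2i}]$, with $t_0=0$, set $z^1=y_j(t_{2i-1})$ and $z^2=y_j(t_{2i})$.

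**Testing functions.** For a power of two $k$, let $V_k$ be the space of continuous piecewise polynomials of degree at most $\lceil\beta\rceil$ on $k$ equal cells. No boundary condition is imposed. Let $P_k$ be the orthogonal projection onto $V_k$.

Let $K_1$ and $K_2$ be the largest powers of two not exceeding $n^{1/(2\beta+3)}$ and $n^{2/(4\beta+5)}$, respectively, so that $K_1\le K_2$. Given $K\in\{K_1,K_2\}$, choose an orthonormal basis $g_1,\dots,g_{S'}$ of $V_{K_2}$ whose first $S$ elements span $V_K$.

**Objective.** For $a=1,2$, put
$$\widehat C^a(f,g)=\langle f\circ\widehat{\boldsymbol x},g\rangle+\langle z^a,\dot g\rangle-\widehat x_j(1)g(1)+\widehat x_j(0)g(0),$$
and define
$$\widehat D_K(f)=\sum_{s\le S}\widehat C^1(f,g_s)\widehat C^2(f,g_s)+\sum_{S<s\le S'}\widehat C^1(0,g_s)\widehat C^2(0,g_s)+\|(I-P_K)(f\circ\widehat{\boldsymbol x})\|^2. \tag{2}$$
The first sum is the analogue of the D-CODE objective. The other two terms restore the fine-scale energy of $\dot x_j$ and of the candidate. Computing (2) requires neither $\sigma$ nor an ODE solver.

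### 4.2 Theoretical results

**Joint limit.** We begin with an elementary sharpening of Theorem 0 under its own hypotheses. For the basis in that theorem, let $A_S$ be the maximum of $\|\dot g\|$ over unit vectors $g$ in the span of $g_1,\dots,g_S$. For sines, $A_S=\pi S$.

**Proposition 1.** *In the setting of Theorem 0, let $S_m\to\infty$ and $\alpha_m\to0$. If $A_{S_m}\alpha_m\to0$, then every sequence with $\|\widehat{\boldsymbol x}_m-\boldsymbol x\|\le\alpha_m$ satisfies*
$$\sup_{f\in\mathcal F_{\rm Lip}}\Big|\sum_{s\le S_m}C(f,\widehat{\boldsymbol x}_m,g_s)^2-d(f)^2\Big|\to0.$$
*Otherwise, convergence fails at $f=0$ for some such sequence.*

**Optimal convergence to distance.** Our first main result replaces the limit by the best possible rate.

**Theorem 1.** *For every $\beta>0$,*
$$R(\widehat D_{K_1};\mathcal F_{\rm Lip},\infty)\ \asymp\ R^*(\mathcal F_{\rm Lip},\infty)\ \asymp\ \delta_n+q_n .$$
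*The lower bound already holds for the single candidate $f\equiv1$.*

The term $\delta_n$ dominates exactly when $\beta\ge(\sqrt{89}-3)/8\approx0.80$. In that range, the squared distances to all candidates in $\mathcal F_{\rm Lip}$ are estimated at the rate of the trajectory, although they involve its derivative. The rate $n^{-1/2}$ is unattainable for every $\beta$, because of the endpoints.

The theorem also applies to a candidate chosen from the data. If $\widehat f$ minimizes $\widehat D_{K_1}$ over any $\mathcal G\subset\mathcal F_{\rm Lip}$, such as a set of closed-form expressions, then
$$\mathbb E\,d(\widehat f)^2\le\inf_{f\in\mathcal G}d(f)^2+O(\delta_n+q_n).$$

**Accuracy near the truth.** Better accuracy is possible for candidates close to $f^*$. Let $0<\rho\le1$, and let $M\in\{1,2,\dots,\infty\}$ bound the number of candidates, with $M=\infty$ meaning no restriction. Put
$$\kappa=\rho^{-1/\beta},\qquad L=\min\{\log_2(2M),\ n^{1/(2\beta+3)}\},$$
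$$W=\frac1{\sqrt n}\begin{cases}\kappa^{1-\beta}\sqrt L,&L\le\kappa,\\[2pt] \int_\kappa^{2L}s^{1/2-\beta}\,ds,&L>\kappa,\end{cases}\qquad\qquad \psi=q_n+W+\rho^{2\beta/(2\beta+1)}\delta_n .$$

**Theorem 2.** *Let $\beta\ge1$. Uniformly in $\rho$ and $M$,*
$$\sup_{\mathcal G\subset\mathcal F_\beta,\ |\mathcal G|\le M}R^*(\mathcal G,\rho)\ \asymp\ \min\{\rho^2,\psi\}.$$
*Take $K=K_2$ if $\log_2(2M)\le n^{1/(2\beta+3)}$, and $K=K_1$ otherwise. Then $R(\widehat D_K;\mathcal G,\rho)\lesssim\psi$ for every such $\mathcal G$ and every $\rho$ with $\psi\le\rho^2$.*

The objective does not depend on $\rho$. When $\psi>\rho^2$, no objective improves in order on reporting zero.

The three terms of $\psi$ come from the quadratic noise, the noise inside the window, and the endpoints. Only the second depends on the number of candidates.

For $M=1$ and $\rho\ge\sqrt{q_n}$, comparing exponents gives
$$\frac{\psi}{\rho^2}\le\Big(\frac{\sqrt{q_n}}\rho\Big)^2+\Big(\frac{\sqrt{q_n}}\rho\Big)^{\frac{\beta+1}\beta}+\Big(\frac{\sqrt{q_n}}\rho\Big)^{\frac{2\beta+2}{2\beta+1}}\le\frac{3\sqrt{q_n}}\rho. \tag{3}$$
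Thus an error $o(\rho^2)$ can be guaranteed exactly when $\rho\gg n^{-2\beta/(4\beta+5)}$. This threshold lies below the rate for estimating the derivative.

**Comparison with least-squares objectives.** Call an objective *least-squares* if $\widehat D(f)=\|\mathsf Af-\mathsf b\|_H^2$. Here $H$ is a Hilbert space, and the linear map $\mathsf A$ and the vector $\mathsf b$ may depend on the data in any way, but not on $f$. The D-CODE objective has this form for every smoother, every family of testing functions and every $S$. So does regression on estimated derivatives.

**Theorem 3.** *Let $\beta\ge1$ and $\rho_n=(n\log n)^{-\beta/(2\beta+3)}$. For every least-squares objective $\widehat D$, there is $f\in\mathcal F_\beta$ with*
$$R(\widehat D;\{f\},\rho_n)\gtrsim\rho_n^2 .$$
*In contrast, every $f\in\mathcal F_\beta$ satisfies*
$$R(\widehat D_{K_2};\{f\},\rho_n)\lesssim\rho_n^2\; n^{-\frac{\beta}{(2\beta+3)(4\beta+5)}}(\log n)^{\frac\beta{2\beta+3}}.$$

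Hence no tuning of the original objective attains the rates of Theorem 2.

## 5 Discussion on failure modes and open challenges

**Values and minimizers.** Like Theorem 0, our results concern the value of the objective, which tells us how wrong a candidate is. Adding a term that does not depend on $f$ leaves the minimizer unchanged, and (2) is a least-squares objective plus such a term. Theorem 3 therefore makes no claim about which equation D-CODE selects.

**Unknown smoothness.** The choices of $K_1$, $K_2$ and the smoother use $\beta$. We do not determine the cost of adapting to it.

**Other settings.** Theorem 2 does not cover $\beta<1$, or candidates rougher than the truth. A fixed number of trajectories can be handled by summing the objectives. Many sparsely sampled trajectories would need a different analysis, since the smoothing error then need not vanish.

## A Theoretical results: proofs

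Throughout, $u=f\circ\boldsymbol x$, $v=\dot x_j$ and $r=u-v$, so that $d(f)=\|r\|$. A prime on a function denotes its derivative. The letter $k$ always denotes a power of two.

### A.1 Proof of Proposition 1

Let $\Pi_S$ project onto the span of $g_1,\dots,g_S$. Integration by parts gives
$$C(f,\widehat{\boldsymbol x},g_s)=\langle r,g_s\rangle+\langle f\circ\widehat{\boldsymbol x}-u,g_s\rangle+\langle\widehat x_j-x_j,\dot g_s\rangle .$$
The map $T_S:h\mapsto(\langle h,\dot g_s\rangle)_{s\le S}$ has norm $A_S$, as one sees from its adjoint. The square root of the objective therefore differs from $\|\Pi_{S_m}r\|$ by at most $(B+A_{S_m})\alpha_m$. By Arzelà–Ascoli, the residuals $r$ with $f\in\mathcal F_{\rm Lip}$ form a relatively compact subset of $L^2$. Hence $\Pi_Sr\to r$ uniformly over them, which proves the first claim.

For the converse, choose $h_m\in\mathcal C^1$ with $\|h_m\|\le\alpha_m$ and $|T_{S_m}h_m|\ge A_{S_m}\alpha_m/2$. Perturb $x_j$ by $\pm h_m$. By the parallelogram law, one of the two signs makes the objective at $f=0$ at least $\|\Pi_{S_m}v\|^2+A_{S_m}^2\alpha_m^2/4$. The first term tends to $d(0)^2$, and the second does not tend to zero. ∎

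### A.2 Approximation and noise

The definitions of $K_1$ and $K_2$ give
$$\delta_n\asymp K_1^{-\beta-1}\asymp\sqrt{K_1/n},\qquad q_n\asymp K_2^{-2\beta}\asymp K_2^{5/2}/n. \tag{4}$$
They also give
$$\delta_nk^{1/2-\beta}\lesssim k^{1-\beta}/\sqrt n\lesssim q_n\qquad\text{for }k\in\{K_1,K_2\}. \tag{5}$$
Indeed, the middle expression is of order $K_2^{-2\beta-1/4}$ for $k=K_2$. For $k=K_1$ it is of order $n^{-(4\beta+1)/(4\beta+6)}$, and $(4\beta+1)(4\beta+5)>4\beta(4\beta+6)$.

**Lemma 1.** *Let $\gamma\in\{1,\beta\}$, $\|h\|_{(\gamma)}\lesssim1$ and $g\in V_k$. Then:*

(a) $\|g'\|\lesssim k\|g\|$ *and* $\|g\|_\infty\lesssim\sqrt k\,\|g\|$.

(b) $\|h-P_kh\|\lesssim k^{-\gamma}$ *and* $\|h-P_kh\|_\infty\lesssim k^{1/2-\gamma}$.

(c) $\|(P_kh)'\|\lesssim1+k^{1-\gamma}$. *For powers of two $\tilde k\ge k$,* $\|(P_{\tilde k}h-P_kh)'\|\lesssim k^{1-\gamma}+\tilde k^{1-\gamma}$.

(d) $\|h\|_\infty\lesssim\|h\|^{2\gamma/(2\gamma+1)}$.

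*Proof.* Part (a) holds on each cell, by scaling and the equivalence of norms on polynomials of fixed degree.

Let $h_k\in V_k$ interpolate $h$ at $\lceil\beta\rceil+1$ equally spaced points of each cell, including its endpoints. On each cell, interpolation is bounded in sup norm and reproduces polynomials of degree $\lceil\beta\rceil$. Taylor's theorem thus gives $\|h-h_k\|_\infty\lesssim k^{-\gamma}$. Hence $\|h-P_kh\|$ and $\|P_kh-h_k\|$ are $O(k^{-\gamma})$. Applying (a) to $P_kh-h_k$ completes (b).

By (a) and (b), $\|(P_{2k}h-P_kh)'\|\lesssim k^{1-\gamma}$. For $\gamma\ne1$, summing a geometric series gives (c). For $\gamma=1$, $h_k$ is within $O(1/k)$ of a constant on each cell, so $\|h_k'\|\lesssim1$. Also $\|(P_kh-h_k)'\|\lesssim1$ by (a), and (c) follows.

On each cell, the $L^2$ norm of $h_k$ is at most $\|h\|+O(k^{-\gamma-1/2})$. The cellwise form of (a) gives $\|h\|_\infty\lesssim\sqrt k\,\|h\|+k^{-\gamma}$. For $h\neq0$, take $k\asymp\|h\|^{-2/(2\gamma+1)}$ to obtain (d). ∎

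Write $z^a=x_j+b^a+e^a$, where $e^a$ is the step function formed from the noise and $b^a$ is deterministic with $\|b^a\|_\infty\lesssim1/n$. The functions $e^1$ and $e^2$ are independent. By Cauchy–Schwarz on each step, for deterministic $\phi\in L^2$,
$$\langle e^a,\phi\rangle\text{ is centered Gaussian with variance at most }2\sigma^2\|\phi\|^2/n. \tag{6}$$
Put $e=e^1+e^2$.

**Lemma 2.** *Let $\Phi$ be a deterministic set of at most $M$ functions, each of norm at most $A$, in a subspace of dimension $m$. Then*
$$\mathbb E\sup_{\phi\in\Phi}|\langle e,\phi\rangle|\lesssim A\sqrt{\min\{m,\log_2(2M)\}/n}.$$

*Proof.* By (6), the projection of $e$ onto the subspace has mean squared norm $O(m/n)$. This gives the bound with $m$. The other bound is the Gaussian maximal inequality. ∎

### A.3 Decomposition of the error

**Lemma 3.** *Let $(\mathcal F,\gamma)=(\mathcal F_{\rm Lip},1)$, or let $\beta\ge1$ and $(\mathcal F,\gamma)=(\mathcal F_\beta,\beta)$. Let $K\in\{K_1,K_2\}$. There is a random variable $Z\ge0$ with $\mathbb EZ\lesssim q_n$ such that, simultaneously for all $f\in\mathcal F$,*
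$$|\widehat D_K(f)-d(f)^2|\lesssim K^{-\gamma-\beta}+\Delta\big(\|r\|_\infty+K^{1/2-\gamma}\big)+|\langle e,(P_Kr)'\rangle|+Z .$$

*Proof.* Write $P=P_K$ and $\bar P=P_{K_2}$. Put $\widehat u=f\circ\widehat{\boldsymbol x}$ and $\zeta=\widehat u-u$. Since $f$ is Lipschitz, $\|\zeta\|\lesssim\Delta$.

*Step 1: rewriting the objective.* Define $\widehat v^a\in V_{K_2}$ by $\langle\widehat v^a,g\rangle=-\widehat C^a(0,g)$ for $g\in V_{K_2}$. Then $\widehat C^a(f,g)=\langle\widehat u-\widehat v^a,g\rangle$, and (2) becomes
$$\widehat D_K(f)=\|\widehat u\|^2-\langle P\widehat u,\widehat v^1+\widehat v^2\rangle+\langle\widehat v^1,\widehat v^2\rangle .$$
Integration by parts gives $\widehat v^a=\bar Pv+w^a$ with $w^a=\xi^a+\eta^a$. Here $\xi^a,\eta^a\in V_{K_2}$ are defined by
$$\langle\xi^a,g\rangle=-\langle e^a,g'\rangle,\qquad\langle\eta^a,g\rangle=-\langle b^a,g'\rangle+\big[(\widehat x_j-x_j)g\big]_0^1\qquad(g\in V_{K_2}). \tag{7}$$
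With $w=w^1+w^2$, expanding yields the identity
$$\begin{aligned}\widehat D_K(f)-d(f)^2={}&2\langle(I-P)u,(I-P)v\rangle-\|(I-\bar P)v\|^2\\&+2\langle u-Pv,\zeta\rangle+\|\zeta\|^2-\langle P\zeta,w\rangle\\&+\langle w^1,w^2\rangle-\langle Pu-\bar Pv,w\rangle .\end{aligned} \tag{8}$$

*Step 2: the quadratic noise.* By (6) and Lemma 1(a), summing over a basis gives $\mathbb E\|\xi^a\|^2\lesssim K_2^3/n$. Conditioning on $e^2$ gives
$$\mathbb E\langle\xi^1,\xi^2\rangle^2\lesssim(K_2^2/n)\,\mathbb E\|\xi^2\|^2\lesssim K_2^5/n^2 .$$
Lemma 1(a) also gives $\|\eta^a\|\lesssim K_2/n+\sqrt{K_2}\,\Delta$. Hence $\mathbb E\|\eta^a\|^2\lesssim K_2^2/n$, by (1) and (4). We bound every product involving an $\eta^a$ by Cauchy–Schwarz, which needs no independence. This gives
$$\mathbb E\|w\|^2\lesssim K_2^3/n,\qquad\mathbb E|\langle w^1,w^2\rangle|\lesssim K_2^{5/2}/n\asymp q_n .$$

*Step 3: the first two lines of (8).* By Lemma 1(b), the first line is $O(K^{-\gamma-\beta}+q_n)$. Since $\|u-Pv\|\lesssim\|r\|_\infty+K^{-\beta}$, the second line is bounded in absolute value by a constant times
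$$\Delta\|r\|_\infty+\Delta K^{-\beta}+\Delta^2+\Delta\|w\| .$$
The last three terms do not depend on $f$. Their means are $O(q_n)$, by (5), by $\delta_n^2\lesssim K_2/n$, and by $\mathbb E\Delta\|w\|\lesssim K_2^2/n$.

*Step 4: the last term of (8).* Let $g=Pu-\bar Pv=Pr-(\bar P-P)v$. By (7),
$$|\langle g,w\rangle|\lesssim|\langle e,(Pr)'\rangle|+|\langle e,((\bar P-P)v)'\rangle|+\|g'\|/n+\Delta\|g\|_\infty .$$
The second term does not depend on $f$, and has mean $O(q_n)$ by (6), Lemma 1(c) and (5). The third is $O(K_2/n)$, hence $O(q_n)$. For the fourth, Lemma 1(b) gives
$$\|g\|_\infty\lesssim\|r\|_\infty+K^{1/2-\gamma}+K_2^{1/2-\beta},$$
and $\mathbb E\Delta K_2^{1/2-\beta}\lesssim q_n$ by (5).

Let $Z$ be the sum of $q_n$ and the $f$-free terms shown above to have mean $O(q_n)$. ∎

### A.4 Upper bounds

**Theorem 1.** Apply Lemma 3 with $K=K_1$ and $\gamma=1$. We have $K_1^{-1-\beta}\asymp\delta_n$ and $\|r\|_\infty\lesssim1$, so the first two terms contribute $O(\delta_n)$.

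By Lemma 1(c), the functions $(P_Ku)'$ have norm $O(1)$, and they lie in a space of dimension $O(K_1)$. Lemma 2 gives
$$\mathbb E\sup_f|\langle e,(P_Ku)'\rangle|\lesssim\sqrt{K_1/n}\asymp\delta_n .$$
Finally, $\mathbb E|\langle e,(P_Kv)'\rangle|\lesssim(1+K_1^{1-\beta})/\sqrt n\lesssim\delta_n+q_n$, by Lemma 1(c) and (5). ∎

**Theorem 2.** The zero objective has risk at most $\rho^2$, so assume $\psi\le\rho^2$. Fix the system. The candidates in $\mathcal G$ with $d(f)\le\rho$ then form a deterministic set. Apply Lemma 3 with $\gamma=\beta$, and consider its first three terms in turn.

*Bias.* If $K=K_2$, then $K^{-2\beta}\asymp q_n$. In the other case $K=K_1$ and $L=n^{1/(2\beta+3)}$. Here $L<\kappa$ would give $W/\rho^2=(\kappa/L)^{\beta+1}>1$, so $L\ge\kappa$. Therefore $K^{-2\beta}\asymp L^{3/2-\beta}/\sqrt n\lesssim W$.

*Smoothing error.* By Lemma 1(d) and (5), the second term contributes $O(\rho^{2\beta/(2\beta+1)}\delta_n+q_n)$.

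*Interior noise.* Our choice of $K$ ensures $\min\{K,\log_2(2M)\}\le L$. Put $Q_1=P_1$ and $Q_k=P_k-P_{k/2}$. By Lemma 1(a,b),
$$\|(Q_kr)'\|\lesssim\min\{k\rho,\ k^{1-\beta}\}.$$
Let $k_*$ be the smaller of $K$ and the least power of two that is at least $\max\{\kappa,L\}$. Decompose
$$P_Kr=\sum_{k\le k_*}Q_kr+(P_K-P_{k_*})r,$$
and apply Lemma 2 to the derivative of each piece.

- The levels $k\le2\kappa$ contribute at most a constant times $\sum_{k\le2\kappa}k\rho\sqrt{\min\{k,L\}/n}\lesssim\kappa^{1-\beta}\sqrt{\min\{\kappa,L\}/n}\lesssim W$.
- Levels with $2\kappa<k\le k_*$ occur only if $L>\kappa$, and then $k\le2L$. They contribute at most a constant times $n^{-1/2}\sum_{2\kappa<k\le2L}k^{3/2-\beta}\lesssim W$.
- The remainder vanishes if $k_*=K$. Otherwise $k_*\asymp\max\{\kappa,L\}$. By Lemma 1(c) and $\beta\ge1$, it then contributes $O(k_*^{1-\beta}\sqrt{L/n})$, which is $O(W)$.

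The total is $O(\psi)$. ∎

### A.5 Lower bounds

**Admissible systems.** We keep all coordinates other than $x_j$ at zero and use functions of $x_j$ alone. We may therefore assume $J=1$.

Let $\varphi\in\mathcal C^{\lceil\beta\rceil+2}(\mathbb R)$ have compact support and sufficiently small norm $\|\varphi\|_{(\beta+1)}$. Then $\tau=\mathrm{id}+\varphi$ is a diffeomorphism with $1/2\le\tau'\le3/2$. It defines two systems:
$$\text{(I)}\quad x=\tau,\ \ f^*=1+\varphi'\circ\tau^{-1};\qquad\qquad\text{(II)}\quad x=\tau^{-1},\ \ f^*=1/(1+\varphi').$$
In both, the chain rule and the inverse function rule give $\|f^*-1\|_{(\beta)}+|x(0)|\lesssim\|\varphi\|_{(\beta+1)}$. Both are therefore admissible. In system (I), the constant candidate has $d(1)=\|\varphi'\|$. Below, $c>0$ is a sufficiently small constant.

**Bumps.** Take a compactly supported orthonormal wavelet $\Psi\in\mathcal C^{\lceil\beta\rceil+1}$ (Daubechies, 1988). After an integer shift, its support lies in $[0,D]$ for a power of two $D$. Since $\int\Psi=0$, the function $\chi(t)=\int_0^t\sqrt D\,\Psi(Ds)\,ds$ vanishes outside $(0,1)$.

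Put $\chi_{k,l}(t)=\chi(kt-l)$ for $0\le l<k$. The derivatives $\chi_{k,l}'$ are multiples of distinct wavelets. They are thus pairwise orthogonal, also across levels, and $\|\chi_{k,l}'\|^2=k$. Since the bumps of one level live on different cells,
$$\Big\|k^{-\beta-1}\sum_l\theta_{k,l}\chi_{k,l}\Big\|_{(\beta+1)}\lesssim1\qquad\text{whenever }|\theta_{k,l}|\le1. \tag{9}$$
For $\beta=3/2$, the bound (9) remains true after summing over any finite set of levels. Indeed, the sup norms of the derivatives of order at most two are geometrically summable. The increments of the second derivative are at most a constant times $\sum_kk^{-1/2}\min\{1,k|t-s|\}\lesssim|t-s|^{1/2}$.

**Testing.** The Kullback–Leibler divergence between the data laws of two trajectories is $\sum_i(x(t_i)-\tilde x(t_i))^2/(2\sigma^2)$. A small Kullback–Leibler or $\chi^2$ divergence implies total variation distance at most $1/2$.

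We use Le Cam's bound in the following form. Suppose the target is constant under each of two priors, the two constants differ by $s$, and the two data laws are within $1/2$ in total variation. Then every estimator has worst-case mean absolute error at least $s/4$.

**Lemma 4.** *For $\beta>0$ and $0<\rho\le1$, $R^*(\{1\},\rho)\gtrsim\min\{\rho^2,q_n\}$.*

*Proof.* Let $k=K_2$ and $a=c\min\{\rho,\sqrt{q_n}\}/k\lesssim ck^{-\beta-1}$. In system (I), compare $\varphi=0$ with $\varphi=a\sum_l\theta_l\chi_{k,l}$, where the $\theta_l$ are independent uniform signs. These systems are admissible by (9). The two values of $d(1)^2$ are $0$ and $a^2k^2=c^2\min\{\rho^2,q_n\}$.

Put
$$\mu_l^2=\sigma^{-2}a^2\sum_i\chi_{k,l}(t_i)^2\lesssim a^2n/k. \tag{10}$$
The $\chi^2$ divergence of the mixture from the law under $\varphi=0$ is
$$\prod_l\cosh(\mu_l^2)-1\le\exp\Big(\tfrac12\sum_l\mu_l^4\Big)-1.$$
Since $\sum_l\mu_l^4\lesssim c^4n^2k^{-4\beta-5}\lesssim c^4$, Le Cam's bound applies. ∎

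**Lemma 5.** *For $\beta>0$ and $\sqrt{q_n}\le\rho\le1$, $R^*(\{1\},\rho)\gtrsim\rho^{2\beta/(2\beta+1)}\delta_n$.*

*Proof.* Put $h=\rho^{2/(2\beta+1)}$ and $h_0=n^{-1/(2\beta+3)}$. Then $h_0\le h\le1$, because $\rho\ge\sqrt{q_n}$ and $4\beta(2\beta+3)\le(2\beta+1)(4\beta+5)$.

Fix smooth compactly supported functions $\lambda_0,\lambda_1$ with $\lambda_0(t)=-t$ on $[0,1]$, $\lambda_1(0)=1$, and $\lambda_1=0$ on $[1,\infty)$. In system (I), compare
$$\varphi_0(t)=ch^{\beta+1}\lambda_0(t/h),\qquad\varphi_1(t)=\varphi_0(t)+ch_0^{\beta+1}\lambda_1(t/h_0).$$
Both have Hölder norm $O(c)$ of order $\beta+1$. Both satisfy $\|\varphi_i'\|\lesssim ch^{\beta+1/2}=c\rho$, so $d(1)\le\rho$. The Kullback–Leibler divergence is $O(c^2nh_0^{2\beta+3})=O(c^2)$.

On $[0,h_0]$ we have $\varphi_0'=-ch^\beta$, and on $[h_0,1]$ the two functions agree. Hence
$$\|\varphi_1'\|^2-\|\varphi_0'\|^2\ge2\langle\varphi_0',\varphi_1'-\varphi_0'\rangle=2c^2h^\beta h_0^{\beta+1}=2c^2\rho^{2\beta/(2\beta+1)}\delta_n .$$
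Le Cam's bound completes the proof. ∎

**Lemma 6.** *For $\beta\ge1$ and $0<\rho\le1$, some $\mathcal G\subset\mathcal F_\beta$ with $|\mathcal G|\le M$ has $R^*(\mathcal G,\rho)\gtrsim\min\{\rho^2,W\}$.*

*Proof.* The minimax risk of a union of two sets is at most the sum of their minimax risks. It therefore suffices to use at most $2M$ candidates.

*Step 1: choice of levels.* Let $k_0$ be the least power of two with $k_0\ge\kappa$. Let $\ell$ be the largest power of two with $2\ell-1\le L$, so that $\ell\le L<4\ell$. Define a set of levels $\mathcal K$ as follows.

- If $\ell\le k_0$ or $\beta>3/2$, let $\mathcal K=\{k_0\}$.
- If $\ell>k_0$ and $\beta<3/2$, let $\mathcal K=\{\ell\}$.
- If $\ell>k_0$ and $\beta=3/2$, let $\mathcal K=\{k_0,2k_0,4k_0,\dots,\ell\}$.

Put $m_k=\min\{k,\ell\}$ and $a_k=\min\{\sqrt{m_k/n},\,k^{-\beta-1}\}$. We claim that
$$\sum_{k\in\mathcal K}k^{1-\beta}a_k\gtrsim\min\{\rho^2,W\}. \tag{11}$$
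If $\ell\le k_0$, the sum equals $\min\{k_0^{1-\beta}\sqrt{\ell/n},\,k_0^{-2\beta}\}$. This suffices, because $W\lesssim\kappa^{1-\beta}\sqrt{L/n}$ always holds for $\beta\ge1$.

If $\ell>k_0$, every $k\in\mathcal K$ satisfies $k\le\ell\le n^{1/(2\beta+3)}$, so $a_k=\sqrt{k/n}$. The sum is then $n^{-1/2}\sum_{k\in\mathcal K}k^{3/2-\beta}$. This is of order $W$ in each of the three cases for $\beta$, which proves (11).

*Step 2: candidates and systems.* At each level $k\in\mathcal K$, split the $k$ cells into $m_k$ equal groups of consecutive cells. For a group $\nu$ at level $k=k(\nu)$, put $H_\nu=\sum_{l\in\nu}\chi_{k,l}$. The derivatives $H_\nu'$ are orthogonal, with $\|H_\nu'\|^2=k^2/m_k$. There are at most $2\ell-1\le\log_2(2M)$ groups.

For sign vectors $\omega$ and $\theta$ indexed by the groups, define
$$\Phi_\omega=c\sum_\nu\omega_\nu k(\nu)^{-\beta-1}H_\nu,\qquad\varphi_\theta=c\sum_\nu\theta_\nu a_{k(\nu)}H_\nu,\qquad f_\omega=\sqrt{1+\Phi_\omega'} .$$
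The candidates are the $f_\omega$, of which there are at most $2M$. The truth is system (II) with $\varphi=\varphi_\theta$.

By (9) and its extension for $\beta=3/2$, the systems are admissible and $f_\omega\in\mathcal F_\beta$. Both $\Phi_\omega'$ and $\varphi_\theta'$ have sup norm $O(ck_0^{-\beta})$. Hence $d(f_\omega)\le\rho$ for all $\omega$ and $\theta$.

The map $\tau$ sends $[0,1]$ onto itself, and $\Phi_\omega'$ and $\varphi_\theta'$ integrate to zero. Substituting $t=\tau(s)$ gives
$$d(f_\omega)^2=\int_0^1\Big(f_\omega-\frac1{\tau'}\Big)^2\tau'\,ds=1-2\int_0^1f_\omega+\int_0^1\frac1{\tau'}+\langle\Phi_\omega',\varphi_\theta'\rangle. \tag{12}$$
Only the last term involves both $\omega$ and $\theta$. It equals $\sum_\nu\pi_\nu\omega_\nu\theta_\nu$, where $\pi_\nu=c^2k^{1-\beta}a_k/m_k$ and $k=k(\nu)$.

*Step 3: reduction to testing.* Given an objective $\widehat D$, let $\widehat\omega$ maximize $\widehat D(f_\omega)+2\int_0^1f_\omega$. Comparing $\widehat\omega$ with $\omega=\theta$ in (12) gives
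$$\max_\omega|\widehat D(f_\omega)-d(f_\omega)^2|\ge\sum_\nu\pi_\nu\mathbf 1\{\widehat\omega_\nu\ne\theta_\nu\}. \tag{13}$$

Flipping one sign $\theta_\nu$ changes $\tau$ by $O(ca_k)$, and only inside an interval of length $1/m_k$. It therefore changes $x=\tau^{-1}$ by $O(ca_k)$, and only inside an interval of length at most $2/m_k$. That interval contains $O(n/m_k)$ sampling times. The Kullback–Leibler divergence is thus $O(c^2a_k^2n/m_k)=O(c^2)$.

Under the uniform prior on $\theta$, each event in (13) consequently has probability at least $1/4$. The risk is at least
$$\frac14\sum_\nu\pi_\nu=\frac{c^2}4\sum_{k\in\mathcal K}k^{1-\beta}a_k,$$
and (11) finishes the proof. ∎

**Completion of Theorems 1 and 2.** Lemmas 4 and 5 with $\rho=1$ give the lower bound in Theorem 1. For Theorem 2, Lemma 4 suffices when $\rho^2<q_n$. When $\rho^2\ge q_n$, the largest of the bounds in Lemmas 4–6 is at least a constant times $\min\{\rho^2,\psi\}$. ∎

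### A.6 Proof of Theorem 3

The upper bound follows from Theorem 2 with $M=1$ and from (3), since
$$\sqrt{q_n}/\rho_n=n^{-\frac{\beta}{(2\beta+3)(4\beta+5)}}(\log n)^{\frac\beta{2\beta+3}}\to0 .$$

For the lower bound, let $k$ be the least power of two that is at least $(n\log n)^{1/(2\beta+3)}$, and put $a=ck^{-\beta-1}$. For $\theta\in\{0,1\}^k$, use system (I) with $x_\theta=\mathrm{id}+a\sum_l\theta_l\chi_{k,l}$. This map sends each cell onto itself, so its vector field is
$$f_\theta=1+\sum_l\theta_lG_l,\qquad G_l=(a\chi_{k,l}')\circ(\mathrm{id}+a\chi_{k,l})^{-1}.$$

Take as candidates all $f_\omega$ with $\omega\in\{0,1\}^k$, together with their average $\bar f$. They lie in $\mathcal F_\beta$. Under every $\theta$, their distances are $O(ak)$, hence at most $\rho_n$ for small $c$. Let $\varepsilon$ be the largest value of $\mathbb E_\theta|\widehat D(f)-d(f)^2|$ over these systems and candidates. We may assume $\varepsilon<\infty$, and we must show $\varepsilon\gtrsim\rho_n^2$.

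*Step 1: an accurate objective has large curvature.* Put
$$\Gamma=\sum_l\|\mathsf AG_l\|_H^2,\qquad\Gamma_\theta=\sum_l\|G_l\circ x_\theta\|^2 .$$
Averaging over all $\omega$ gives
$$2^{-k}\sum_\omega\widehat D(f_\omega)-\widehat D(\bar f)=\frac\Gamma4,\qquad2^{-k}\sum_\omega d(f_\omega)^2-d(\bar f)^2=\frac{\Gamma_\theta}4 .$$
Hence $\mathbb E_\theta|\Gamma-\Gamma_\theta|\le8\varepsilon$. Two changes of variable, with derivatives in $[1/2,3/2]$, give $\|G_l\circ x_\theta\|^2\ge a^2k/3$. Thus $\Gamma_\theta\ge a^2k^2/3$.

*Step 2: large curvature forces a large value at the truth.* Give $\theta$ the uniform prior. The likelihood factorizes over the cells, so the $\theta_l$ are independent given the data. Their posterior log-odds are
$$\Lambda_l=(\theta_l-\tfrac12)\mu_l^2+\mu_lN_l,$$
where the $N_l$ are standard normal and, as in (10), $\mu_l^2\lesssim a^2n/k\lesssim c^2/\log n$.

With probability at least $1/2$, all $|N_l|\le2\sqrt{\log n}$. For small $c$, the event $E=\{\max_l|\Lambda_l|\le1\}$ therefore has probability at least $1/2$. This event is determined by the data, and on it each $\theta_l$ has posterior variance at least $1/6$.

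Since $\mathsf A$ and $\mathsf b$ are also determined by the data,
$$\mathbb E\big[\widehat D(f_\theta)\mid\text{data}\big]\ge\sum_l\mathrm{Var}(\theta_l\mid\text{data})\,\|\mathsf AG_l\|_H^2\ge\tfrac16\Gamma\,\mathbf 1_E .$$
Under $\theta$ we have $d(f_\theta)=0$. Taking expectations and using Step 1 gives
$$6\varepsilon\ge\mathbb E[\Gamma\mathbf 1_E]\ge a^2k^2/6-8\varepsilon .$$
Hence $\varepsilon\ge a^2k^2/84\asymp\rho_n^2$. ∎
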